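# Minimax kernel regression under every design: a universal kernel and the price of adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one kernel, with only its regularization parameter tuned, can attain the minimax risk over Hölder balls for each individual sampling distribution. For a single non-integer smoothness, the Matérn kernel does so up to a constant. For two smoothness levels, every kernel loses a factor of at least $(\log n)^{1/10}$, and every kernel with a regular spectrum loses a power of $n$, whatever the qualification of the method. We then construct a kernel with exponentially decaying eigenvalues that loses only a power of $\log n$, for all distributions and all smoothness levels at once. More generally, for any countable family of kernels with polynomial covering numbers, one kernel reproduces the approximation error and, up to a logarithm, the effective dimension of every member under every distribution.

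## 1. Introduction and motivation

### 1.1. Kernel regression

We observe independent pairs $(X_i,Y_i)_{i\le n}$ with $Y_i=f(X_i)+\varepsilon_i$. The law $\nu$ of the inputs, called the design, is unknown, and errors are measured in the norm $\|\cdot\|_\nu$ of $L^2(\nu)$. A kernel method requires a kernel $k$ and a regularization parameter $\lambda$. This paper studies how much can be achieved by tuning $\lambda$ once $k$ has been fixed.

### 1.2. Minimax error over classes of designs

For targets of smoothness $s$ and the uniform design on $[0,1]^D$, the minimax rate is $n^{-2s/(2s+D)}$ [21]. Rates for Matérn kernels are studied in [26], and ridge regression over Hölder classes in [13]. A Gaussian kernel of fixed bandwidth attains the minimax rate over Sobolev balls with $s>D/2$, under conditions on its eigenfunctions [16]. If the design has box-counting dimension $d$, a Gaussian kernel with tuned bandwidth attains $n^{-2s/(2s+d)}$ up to logarithms [12]; see also [15, 23].

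These guarantees summarize the design by one exponent. When its structure varies with location or scale, its own minimax risk can be smaller by a power of $n$. Local estimators can exploit such variation by choosing a bandwidth at each point [8, 14]. A kernel method has only the global parameter $\lambda$.

### 1.3. Minimax error for each design

Blanchard and Mücke [3] compare spectral methods with the minimax risk of the given design. They prove optimality over source conditions when the covariance eigenvalues satisfy two doubling inequalities. One of these is

$$\mu_{2j}\ge 2^{-\gamma}\mu_j>0\quad\text{for all large }j. \tag{1.1}$$

We call a spectrum satisfying (1.1) *regular*. Their discussion suggests that tuning $\lambda$ may be insufficient for exponentially decaying spectra, and that adaptivity should be sought with rougher kernels and methods of large qualification.

Source conditions are defined through the kernel, so they cannot decide between kernels. We therefore keep the design-by-design benchmark of [3], but use Hölder balls, which do not depend on $k$.

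### 1.4. Contributions: adaptivity requires an irregular spectrum

Call the *price* of a kernel the largest ratio, over all designs, of its optimally tuned risk to the minimax risk of that design. We prove the following.

- For one non-integer smoothness, the Matérn kernel has bounded price, and its effective dimension gives the minimax risk.
- For two smoothness levels, the best possible price lies between two powers of $\log n$. One kernel has polylogarithmic price for all levels simultaneously.
- A kernel satisfying (1.1) under even one design has polynomial price for all smoothness levels but at most one.

The upper bound rests on a result that is not specific to Hölder classes. A kernel has a *single* approximation of rank $M$ that is accurate under *every* design whose effective dimension is smaller than $M$ by a logarithmic factor (Proposition 5.5). Random features and sketches give such approximations with high probability for a given design [1, 20, 29]. We obtain all designs at once through a restricted isometry argument, an idea from compressed sensing [4] that is also used in compressive learning [10].

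## 2. Setting

Kernels are measurable and positive semi-definite, with separable reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi$. Unless stated otherwise, $k(x,x)\le1$. Let $L_{k,\nu}$ be the integral operator of $k$ on $L^2(\nu)$. Its eigenvalues $\mu_1\ge\mu_2\ge\dots$ are those of the covariance operator $\int\Phi\otimes\Phi\,d\nu$. The effective dimension and the approximation error are

$$\mathcal N_{k,\nu}(\lambda)=\sum_j\frac{\mu_j}{\mu_j+\lambda},\qquad
\mathcal A_{k,\nu}(f,\lambda)=\inf_{u\in\mathcal H}\big\{\|f-u\|_\nu^2+\lambda\|u\|_{\mathcal H}^2\big\}.$$

Solving the quadratic problem gives

$$\mathcal A_{k,\nu}(f,\lambda)=\big\langle f,(I+L_{k,\nu}/\lambda)^{-1}f\big\rangle_\nu. \tag{2.1}$$

(1) **Noise.** The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the inputs, with $\sigma>0$ fixed.

(2) **Targets.** The input space is $\mathcal X=[0,1]^D$ with the sup-norm distance, except in Theorem 3.3 and Proposition 5.5, where it is arbitrary. For $s>0$ put $m=\lceil s\rceil-1$. The ball $\mathcal F_s$ consists of the functions whose derivatives of order at most $m$ are bounded by 1, and whose derivatives of order $m$ are $(s-m)$-Hölder with constant 1. Set

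$$\mathcal R_n(\nu,s)=\inf_{\hat f}\sup_{f\in\mathcal F_s}\mathbb E\|\hat f-f\|_\nu^2 .$$

The estimator in this infimum may depend on $\nu$ and $s$.

(3) **Regularization.** With $B_{\mathbf x}=n^{-1}\sum_i\Phi(X_i)\otimes\Phi(X_i)$, a spectral method is

$$f_{\mathbf z}^\lambda=g_\lambda(B_{\mathbf x})\,\frac1n\sum_iY_i\Phi(X_i),$$

where, for some constant $\Gamma$ and all $0<v\le1$,

$$|vg_\lambda(v)|\le\Gamma,\qquad |g_\lambda(v)|\le\Gamma/\lambda,\qquad |1-vg_\lambda(v)|\sqrt v\le\Gamma\sqrt\lambda. \tag{2.2}$$

These are the methods of [3] with qualification at least $1/2$. They include gradient descent, spectral cut-off, and ridge regression, for which $g_\lambda(v)=(v+\lambda)^{-1}$.

(4) **Price.** Let $\operatorname{cl}$ denote clipping to $[-1,1]$, which never increases the error. For a given method define

$$P_n(k,s)=\sup_\nu\ \frac{\inf_{\hat\lambda}\sup_{f\in\mathcal F_s}\mathbb E\|\operatorname{cl}f_{\mathbf z}^{\hat\lambda}-f\|_\nu^2}{\mathcal R_n(\nu,s)}\ \ge1 .$$

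The supremum is over all Borel probability measures. The rule $\hat\lambda$ may depend on the data and on $\nu,s,n$.

(5) **Covering condition.** A kernel satisfies **Cov($A$)**, with $A\ge1$, if for each $\delta\in(0,1]$ the space $\mathcal X$ has a $\delta$-net of at most $(2/\delta)^A$ points for the distance $\|\Phi(x)-\Phi(x')\|$. Every Hölder continuous kernel on the cube satisfies this for some $A$.

## 3. Main results

The minimax risk is described by

$$Q_n(\nu,s)=\inf_{Z}\Big\{\frac{|Z|}n+\int\operatorname{dist}(x,Z)^{2s}\,d\nu(x)\Big\}\ \ge\frac1n, \tag{3.1}$$

where $Z$ ranges over the finite nonempty subsets of $\mathcal X$. Let $k_s$ be the Matérn kernel with spectral density proportional to $(1+\|\xi\|_2^2)^{-s-D/2}$, normalized by $k_s(x,x)=1$.

**Theorem 3.1 (Minimax rate for one smoothness).** *For every $s>0$ we have $\mathcal R_n(\nu,s)\asymp Q_n(\nu,s)$. If $s$ is not an integer, ridge regression with $k_s$ and $\lambda=\sigma^2/n$, without clipping, satisfies*

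$$\sup_{f\in\mathcal F_s}\mathbb E\|f_{\mathbf z}^{\lambda}-f\|_\nu^2\ \asymp\ \frac{\mathcal N_{k_s,\nu}(1/n)}n\ \asymp\ \mathcal R_n(\nu,s).$$

*These relations hold for all $\nu$ and $n\ge1$, with constants depending only on $D,s,\sigma$.*

The relation $\mathcal R_n\asymp Q_n$ is auxiliary and follows from familiar arguments. The point of the theorem is that the posterior mean of a fixed Gaussian process attains this risk without any tuning.

**Theorem 3.2 (Lower bound for two smoothness levels).** *Let $0<s_1<s_2$. For any kernel $k$ and any method satisfying (2.2), put $t_n=\max\{P_n(k,s_1),P_n(k,s_2)\}$. There are $n_0$ and $c>0$, depending only on $D,s_1,s_2,\sigma,\Gamma$, such that:*

*(a) $t_n\ge(\log n)^{1/10}$ for all $n\ge n_0$.*

*(b) If $\inf_j j^\gamma\mu_j>0$ under some design, then $\inf_n t_n\,n^{-c/(1+\gamma)}>0$. This applies in particular if (1.1) holds under some design.*

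**Theorem 3.3 (Universal kernel).** *Let $k^{(1)},k^{(2)},\dots$ be kernels on a measurable space, with $k^{(i)}$ satisfying* **Cov($A_i$)**. *Let $\pi_i>0$ and $\sum_i\pi_i\le1$. There is a kernel $k_*$ such that, for every $i$, every design $\nu$ and every $\lambda\in(0,1]$, some $\lambda_*\in\{e^{-2^\ell}:\ell\ge1\}$ satisfies*

$$\mathcal A_{k_*,\nu}(f,\lambda_*)\le C\,\mathcal A_{k^{(i)},\nu}(f,\lambda)\quad\text{for all }f\in L^2(\nu),$$

$$\mathcal N_{k_*,\nu}(\lambda_*)\le C\,\frac{A_i}{\pi_i}\,\log\frac2\lambda\ \big(1+\mathcal N_{k^{(i)},\nu}(\lambda)\big).$$

*Here $C$ is an absolute constant. The kernel $k_*$ is continuous if all $k^{(i)}$ are, and its eigenvalues satisfy $\mu_j\le5e^{-j/2}$ under every design.*

By Lemma 5.1 below, these two quantities bound the risk of clipped ridge regression for every target with $|f|\le1$.

**Theorem 3.4 (Upper rate for all smoothness levels).** *Let $\Sigma$ be any countable set of positive non-integers. There is a continuous kernel $k_*$ on $[0,1]^D$ for which ridge regression satisfies, for all $n\ge2$,*

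$$P_n(k_*,s)\le C_s(\log n)^4\quad\text{for every }s>0,\qquad P_n(k_*,s)\le C_s\log n\quad\text{for }s\in\Sigma .$$

*The constants depend only on $s,D,\sigma,\Sigma$. Deterministic values of $\lambda$ suffice.*

**Remark.** The logarithm in Theorem 3.3 cannot be removed. Otherwise, applying the theorem to two Matérn kernels would contradict Theorem 3.2(a). We do not determine the optimal power of $\log n$. For two non-integer smoothness levels it lies between $1/10$ and $1$.

## 4. Discussion

**Range of applications.** If the support of $\nu$ has covering numbers $O(\delta^{-d})$, then (3.1) is $O(n^{-2s/(2s+d)})$, but it can be much smaller. For example, let the binary digits of $X\in[0,1]$ be independent Bernoulli($p$) variables with $0<p<1/2$. The quantization asymptotics of [9] give $Q_n\asymp n^{\theta-1}$, where $p^\theta+(1-p)^\theta=2^{2s\theta}$. The support is the whole interval, yet $\theta<1/(2s+1)$.

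Theorem 3.3 also applies to Gaussian kernels with bandwidths $2^{-i}$, with $A_i=O(i)$ and $\pi_i\asymp i^{-2}$. For bandwidths and parameters $\lambda$ that are polynomial in $n$, the bounds obtained by tuning both are then recovered, up to logarithms, by tuning $\lambda_*$ alone.

**Choice of the kernel.** Theorem 3.1 supports the preference for rough kernels expressed in [3] when the smoothness is known. When it is unknown, Theorem 3.2(b) shows that large qualification cannot compensate. A price of $n^{o(1)}$ forces (1.1) to fail under every design.

The kernel $k_*$ is obtained by a probabilistic construction and uses exponentially small parameters, so we make no computational claim for it. Theorem 3.3 compares approximation errors $\mathcal A$. It does not transfer the further gains available under source conditions stronger than $f\in\mathcal H$.

**Adaptivity.** Only the $O(\log n)$ values $e^{-2^\ell}$ with $2^\ell\le 2n$ are needed in Theorem 3.4, since the risk bound is trivial for smaller values. Hold-out selection among the clipped estimators costs a constant factor and an additive term $O(\log\log n/n)$; see [25]. This term is absorbed because $Q_n\ge1/n$. The procedure then needs neither $s$ nor $\nu$.

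## 5. Proofs

Constants $c,C$ may change from line to line. They may depend on $D,\sigma,\Gamma$ and the smoothness levels, but never on $n$ or $\nu$. Balls $B(x,r)$ are open.

### 5.1. Preliminaries

For any feature map of $k$, the variational principle gives

$$\sum_{i>j}\mu_i=\min_{\dim V\le j}\int\operatorname{dist}(\Phi(x),V)^2d\nu,
\qquad\text{hence}\qquad
\mathcal N_{k,\nu}(\lambda)\le\dim V+\frac1\lambda\int\operatorname{dist}(\Phi(x),V)^2d\nu \tag{5.1}$$

for every finite-dimensional $V$. The next lemma uses the classical leave-one-out argument; compare [7, 18].

**Lemma 5.1.** *For $|f|\le1$, ridge regression satisfies*

$$\mathbb E\|\operatorname{cl}f^\lambda_{\mathbf z}-f\|_\nu^2\le4\mathcal A_{k,\nu}(f,\lambda)+(4\sigma^2+8)\frac{\mathcal N_{k,\nu}(\lambda)}n,$$

$$\mathbb E\|f^\lambda_{\mathbf z}-f\|_\nu^2\le\Big(1+\frac1{n\lambda}\Big)^2\Big(\mathcal A_{k,\nu}(f,\lambda)+\sigma^2\frac{\mathcal N_{k,\nu}(\lambda)}n\Big).$$

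*Proof.* Draw $n+1$ observations, with kernel matrix $K$ and target vector $\mathbf f$. Put $H=K(K+n\lambda)^{-1}$. The estimator trained without observation $i$ has error

$$\frac{(H\mathbf f-\mathbf f)_i+\sum_{j\ne i}H_{ij}\varepsilon_j}{1-H_{ii}}$$

at $X_i$. Given the inputs, the numerator has second moment at most $(H\mathbf f-\mathbf f)_i^2+\sigma^2H_{ii}$, since $H^2\preceq H$.

For the first bound, use this when $H_{ii}\le1/2$. Otherwise the squared clipped error is at most $4\le8H_{ii}$. For the second bound, use $1-H_{ii}\ge n\lambda/(1+n\lambda)$.

Now average over $i$ and use exchangeability. For every $u\in\mathcal H$,

$$\|H\mathbf f-\mathbf f\|_2^2\le\sum_i(u-f)^2(X_i)+n\lambda\|u\|_{\mathcal H}^2 .$$

Concavity of $B\mapsto\operatorname{tr}B(B+\lambda)^{-1}$ gives $\mathbb E\operatorname{tr}H\le\frac{n+1}n\mathcal N_{k,\nu}(\lambda)$. Both bounds follow. ∎

For a finite set $S$ and a subcube $I$, define

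$$\Lambda(S)=\min_{\|a\|_1=1}\Big\|\sum_{x\in S}a_x\Phi(x)\Big\|,\qquad w_j(I)=\sup_{S\subset I,\ |S|=j}\Lambda(S).$$

The sequence $w_j(I)$ is nonincreasing and bounded by 1. Part (i) below is the volume sampling bound of [11]. Part (ii) is a standard maximal volume argument; see [22] for related links between widths and eigenvalues.

**Lemma 5.2.** *(i) If $\nu$ has finite support and $j\ge1$, some set $Z$ of at most $2j$ support points satisfies $\int\operatorname{dist}(\Phi(x),\operatorname{span}\Phi(Z))^2d\nu\le2\sum_{i>j}\mu_i$.*

*(ii) For $J\ge1$ there is a subspace $V$ with $\dim V<J$ and $\sup_{x\in I}\operatorname{dist}(\Phi(x),V)\le2Jw_J(I)$.*

*Proof.* (i) We may assume that the rank exceeds $2j$. Let $e_l$ be the $l$-th elementary symmetric polynomial in the eigenvalues. The Gram determinant of $l$ independent points has mean $l!\,e_l$. Adding a point multiplies this determinant by its squared distance from the previous span.

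Draw $2j$ points with density proportional to their Gram determinant. The integral in (i) then has mean $(2j+1)e_{2j+1}/e_{2j}$. Each monomial of $e_{2j+1}$ has at least $j+1$ factors of index greater than $j$. Therefore $(j+1)e_{2j+1}\le e_{2j}\sum_{i>j}\mu_i$, which proves (i).

(ii) We may assume that $\Phi(I)$ spans at least $J$ dimensions. Choose $J$ points whose feature vectors span at least half the supremal volume. A minimizer in the definition of $\Lambda$ has a coefficient of modulus at least $1/J$. So one of these vectors lies within $Jw_J(I)$ of the span $V$ of the others. Replacing it by any $\Phi(x)$, $x\in I$, at most doubles the volume, and hence the distance to $V$. ∎

Fix a smooth $\varphi$ with values in $[0,1]$, equal to 1 on $B(0,1/4)$ and supported in $B(0,1/2)$. If $r_z\le1$ and the balls $B(z,r_z/2)$ are disjoint, then for a small constant $c_0>0$ and any signs,

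$$c_0\sum_z\pm\,r_z^s\,\varphi\big((\cdot-z)/r_z\big)\quad\text{belongs to }\mathcal F_s\text{ and is bounded by }1/2. \tag{5.2}$$

### 5.2. Proof of the minimax rate for one smoothness

Put $\tau=s+D/2$. The space of $k_s$ consists of the restrictions of $H^\tau(\mathbb R^D)$, with equivalent norm [27, Chapter 10]. We use the following estimate. Suppose $\|\partial^\alpha u_j\|_{L^2}\le b_j2^{-j(\tau-|\alpha|)}$ for $j\ge0$ and $|\alpha|\le\lceil\tau\rceil+1$. Then

$$\Big\|\sum_ju_j\Big\|_{H^\tau}^2\le C\sum_jb_j^2. \tag{5.3}$$

Indeed, for $i\le j$, Cauchy–Schwarz and interpolation give

$$|\langle u_i,u_j\rangle_{H^\tau}|\le\|u_i\|_{H^{\tau+1/2}}\|u_j\|_{H^{\tau-1/2}}\le C2^{-(j-i)/2}b_ib_j .$$

The next lemma is a form of Whitney's extension [28]. As in [6], only $O(|Z|)$ pairs of a location and a scale contribute. This is what avoids a logarithm.

**Lemma 5.3.** *For $f\in\mathcal F_s$ and finite nonempty $Z\subset\mathcal X$, there is $u$ with $\|u\|_{H^\tau}^2\le C|Z|$ and $|u-f|\le C\operatorname{dist}(\cdot,Z)^s$ on $\mathcal X$. The constant is locally bounded in $s>0$.*

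*Proof.* Let $T_z$ be the Taylor polynomial of $f$ of degree $m$ at $z$. Choose nested maximal $2^{-j}$-separated sets $Z_j\subset Z$ for $j\ge0$, and put $Z_j=\emptyset$ for $j<0$.

On $U_j=\{x\in\mathbb R^D:\operatorname{dist}(x,Z)<2^{1-j}\}$ take a smooth partition of unity $(\theta_{j,z})_{z\in Z_j}$ subordinate to the balls $B(z,4\cdot2^{-j})$. Take also $\chi_j\in C_c^\infty(U_j)$ equal to 1 where $\operatorname{dist}(x,Z)\le2^{-j}$. All these functions can be chosen with derivatives of order $l$ bounded by $C_l2^{jl}$. Set

$$F_j=\sum_{z\in Z_j}\theta_{j,z}T_z,\qquad u_0=\chi_0F_0,\qquad u_j=\chi_j(F_j-F_{j-1}),\qquad u=\sum_{j\ge0}u_j .$$

On $U_j$ we have $F_j-F_{j-1}=\sum_{z,z'}\theta_{j,z}\theta_{j-1,z'}(T_z-T_{z'})$. Taylor's theorem therefore gives $|\partial^\alpha u_j|\le C_\alpha2^{-j(s-|\alpha|)}$, and this also holds for $j=0$.

If $j\ge1$ and $u_j(x)\ne0$, then $B(x,8\cdot2^{-j})$ contains two points of $Z_j$. At least one of them is outside $Z_{j-4}$. Hence $\{u_j\neq0\}$ has volume at most $C2^{-jD}|Z_j\setminus Z_{j-4}|$, again also for $j=0$. Since $\sum_j|Z_j\setminus Z_{j-4}|\le4|Z|$, the norm bound follows from (5.3).

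Finally, let $x\in\mathcal X$ and $\operatorname{dist}(x,Z)\le2^{-j}$. Then $\sum_{i\le j}u_i(x)=F_j(x)=f(x)+O(2^{-js})$, and the remaining terms sum to $O(2^{-js})$. ∎

The radius used in the next proof is the usual design-dependent bandwidth [8]. Its relation to (3.1) is known in facility location [2, 17].

**Lemma 5.4.** *There are finitely many functions $\varphi_z=r_z^s\varphi((\cdot-z)/r_z)$, with $r_z\le1$ and disjoint balls $B(z,r_z/2)$, such that $\|\varphi_z\|_\nu^2\le1/n$ and $\sum_z\|\varphi_z\|_\nu^2\ge cQ_n(\nu,s)$.*

*Proof.* For $x\in\mathcal X$ let

$$r_x=\max\{r\in(0,1]:r^{2s}\nu(B(x,r))\le1/n\}.$$

This function is 1-Lipschitz and at least $n^{-1/(2s)}$. The closed ball satisfies $r_x^{2s}\nu(\bar B(x,r_x))\ge1/n$.

Select disjoint balls $B(z,2r_z)$ greedily, always taking an available centre of smallest radius. Let $Z$ be the resulting set. Every $x$ is within distance $4r_x$ of some $z'\in Z$ with $r_{z'}\le r_x$.

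If $z\in Z$ and $x\in\bar B(z,r_z)$, then $r_x\ge r_z/4$. Otherwise the centre $z'$ associated with $x$ would differ from $z$ and lie in $B(z,2r_z)$. Integrating over these disjoint closed balls gives $|Z|/n\le4^{2s}\int r_x^{2s}d\nu$. Thus $Q_n\le C\int r_x^{2s}d\nu$.

Now take a maximal disjoint family of balls $B(z,r_z/10)$. By the Lipschitz property, the balls $B(z,r_z/4)$ cover $\mathcal X$, and $\int r_x^{2s}d\nu\le C\sum_z\|\varphi_z\|_\nu^2$. Intersecting balls $B(z,r_z/2)$ have radii within a factor 3, so each meets at most $C$ others. They can therefore be split into boundedly many disjoint families. Keep the family with the largest sum. ∎

*Proof of Theorem 3.1.* Apply (5.2) to the functions of Lemma 5.4. Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $2c_0^2/\sigma^2$. The supports are disjoint, so Assouad's argument [24, Chapter 2] gives

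$$\mathcal R_n\ge c\sum_z\|\varphi_z\|_\nu^2\ge cQ_n.$$

Conversely, fix $Z$ with Voronoi cells $(W_z)$. Consider the kernel with features $c\,\mathbf 1_{W_z}(x)(x-z)^\alpha$, $z\in Z$, $|\alpha|\le m$. Its rank is $O(|Z|)$, and so is the squared norm of the piecewise Taylor polynomial of $f$. Lemma 5.1 with $\lambda=1/n$ gives $\mathcal R_n\le CQ_n$.

We turn to $k_s$. Lemma 5.3 gives

$$\sup_{f\in\mathcal F_s}\mathcal A_{k_s,\nu}(f,1/n)\le CQ_n(\nu,s). \tag{5.4}$$

Use the feature map $x\mapsto e^{i\xi\cdot x}$ in $L^2$ of the spectral measure. Let $V$ be the span of $(i\xi)^\alpha e^{i\xi\cdot z}$ for $z\in Z$ and $|\alpha|\le m$. With $\rho=\operatorname{dist}(x,Z)$, Taylor's theorem gives

$$\operatorname{dist}(\Phi(x),V)^2\le C\int_0^\infty\min\{(\rho v)^{2m},(\rho v)^{2m+2}\}\,v^{-2s-1}dv\le\frac{C\rho^{2s}}{\operatorname{dist}(s,\mathbb Z)} .$$

By (5.1),

$$\frac{\mathcal N_{k_s,\nu}(1/n)}n\le\frac{C\,Q_n(\nu,s)}{\operatorname{dist}(s,\mathbb Z)}. \tag{5.5}$$

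The constants in (5.4) and (5.5) are locally bounded in $s>0$. Replacing $1/n$ by $\sigma^2/n$ changes $\mathcal A$ and $\mathcal N$ by constant factors. The second bound of Lemma 5.1 therefore shows that ridge regression has risk at most $CQ_n$.

It remains to bound $\mathcal N$ from below. Group the functions of Lemma 5.4 by dyadic radius. Then (5.3) gives $\|\sum_z a_z\varphi_z\|_{\mathcal H}^2\le C\sum_z a_z^2$. They are orthogonal in $L^2(\nu)$, so by the min-max principle $\mu_i$ is at least $c$ times the $i$-th largest of the numbers $\|\varphi_z\|_\nu^2$. These numbers are at most $1/n$. Hence $\mathcal N_{k_s,\nu}(1/n)\ge cn\sum_z\|\varphi_z\|_\nu^2\ge cnQ_n$. ∎

### 5.3. Proof of the upper rates

**Proposition 5.5 (One low-rank approximation for all designs).** *Let $k$ satisfy* **Cov($A$)** *and let $M\ge0$ be an integer. There is a kernel $k^{[M]}$ of rank at most $M$, bounded by 4 and continuous if $k$ is, with the following property. For every $\nu$ and $\lambda\in(0,1]$ such that*

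$$M\ge2400\,A\,\big(1+\mathcal N_{k,\nu}(\lambda)\big)\log(2/\lambda), \tag{5.6}$$

*we have $L_{k,\nu}\preceq8L_{k^{[M]},\nu}+3200\lambda I$.*

*Proof.* **Step 1: construction.** Put $b=\lfloor M/(100A)\rfloor$. If $b<2$, then (5.6) never holds and we take the zero kernel. Otherwise, for $1\le l\le b$ fix a $2^{-l}$-net $\mathcal X_l$ with at most $4^{Al}$ points.

Call a subspace *admissible* if it is spanned by $\Phi(z_1),\dots,\Phi(z_p)$ with $z_i\in\mathcal X_{l_i}$ and $\sum_il_i\le b$. There are at most $2^b4^{Ab}\le8^{M/100}$ such subspaces, each of dimension at most $M/100$.

Let $G$ map the span of all net features to $\mathbb R^M$, with independent $N(0,1/M)$ entries in an orthonormal basis. On a fixed subspace of dimension $p\le M$, its singular values lie within $\sqrt{p/M}+1/4$ of 1, except with probability at most $2e^{-M/32}$ [5, Theorem II.13]. Since $M\ge200$, a union bound shows that we can fix $G$ such that

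$$\tfrac12\|v\|\le\|Gv\|\le2\|v\|\quad\text{on every admissible subspace.} \tag{5.7}$$

Let $l_0=\lfloor b/2\rfloor$. For $z\in\mathcal X_{l_0}$ let $\theta_z(x)$ be proportional to $(2^{1-l_0}-\|\Phi(x)-\Phi(z)\|)_+$, with $\sum_z\theta_z=1$. Define

$$\Psi(x)=\sum_z\theta_z(x)G\Phi(z),\qquad k^{[M]}(x,x')=\langle\Psi(x),\Psi(x')\rangle .$$

By (5.7), $\|\Psi\|\le2$. Nothing in this construction depends on $\nu$ or $\lambda$.

**Step 2: discretization.** Assume (5.6). Put $j=\lceil2\mathcal N_{k,\nu}(\lambda)\rceil+1$ and $l=\lceil\log_2(2/\lambda)\rceil$. Then $4jl\le b$, so $l\le l_0$. Let $\bar x$ be a nearest point to $x$ in $\mathcal X_l$. Applying (5.7) to pairs of net points gives

$$\|\Phi(x)-\Phi(\bar x)\|\le\sqrt\lambda,\qquad\|\Psi(x)-G\Phi(\bar x)\|\le6\sqrt\lambda. \tag{5.8}$$

Fewer than $j$ eigenvalues are at least $\lambda$. Hence $\sum_{i>j}\mu_i\le2\lambda\mathcal N_{k,\nu}(\lambda)\le\lambda j$. By (5.1) and (5.8), the corresponding tail for the law of $\bar x$ is at most $4\lambda j$. Lemma 5.2(i) gives $Z\subset\mathcal X_l$ with $|Z|\le2j$ and

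$$\int\|r(x)\|^2d\nu\le8\lambda j,\qquad r(x)=(I-\Pi)\Phi(\bar x),$$

where $\Pi$ is the orthogonal projection onto $\operatorname{span}\Phi(Z)$.

**Step 3: sparse unbiased approximation.** We use Maurey's empirical method [19]. Let $\|a\|_\nu=1$, and put

$$y=\int a(x)\Phi(\bar x)\,d\nu,\qquad\kappa=\int|a|\,\|r\|\,d\nu\le\sqrt{8\lambda j}.$$

Draw $x_1,\dots,x_j$ independently from $\kappa^{-1}|a|\,\|r\|\,d\nu$, and set

$$W=\Pi y+\frac\kappa j\sum_{i=1}^j\operatorname{sign}(a(x_i))\frac{r(x_i)}{\|r(x_i)\|}.$$

If $\kappa=0$, set $W=\Pi y=y$. In both cases $\mathbb EW=y$ and $\mathbb E\|W-y\|^2\le\kappa^2/j\le8\lambda$.

Fix a realization $W_0$ with $\|W_0-y\|\le3\sqrt\lambda$. Both $W_0$ and each $W-W_0$ lie in the span of at most $4j$ features from $\mathcal X_l$, so (5.7) applies to them. Since $GW_0=Gy+\mathbb E\,G(W_0-W)$,

$$\|y\|\le3\sqrt\lambda+2\|GW_0\|\le3\sqrt\lambda+2\|Gy\|+4\,\mathbb E\|W_0-W\|\le2\|Gy\|+27\sqrt\lambda .$$

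Together with (5.8), this yields

$$\Big\|\int a\Phi\,d\nu\Big\|\le2\Big\|\int a\Psi\,d\nu\Big\|+40\sqrt\lambda .$$

The squares of the two norms are $\langle a,L_{k,\nu}a\rangle_\nu$ and $\langle a,L_{k^{[M]},\nu}a\rangle_\nu$. Squaring proves the claim. ∎

*Proof of Theorem 3.3.* Put $\omega_\ell=e^{-2^\ell}$ and

$$k_*=\sum_{\ell\ge1}\omega_\ell\sum_i\pi_i\,\big(k^{(i)}\big)^{[\lfloor\pi_i2^\ell\rfloor]} .$$

The $\ell$-th inner sum has finitely many nonzero terms, has rank at most $2^\ell$, and is bounded by 4. Thus the series converges uniformly and $k_*(x,x)\le1$. By (5.1), under every design,

$$\mu_{2^{\ell+1}}\le4\sum_{l>\ell}\omega_l\le5\omega_{\ell+1},\qquad\mathcal N_{k_*,\nu}(\omega_\ell)\le2^{\ell+1}+1. \tag{5.9}$$

The first inequality, valid for $\ell\geq0$, gives the stated eigenvalue decay.

Fix $i,\nu,\lambda$, and let $M_0$ be the right side of (5.6) for $k^{(i)}$. Let $\ell$ be the least integer with $M:=\lfloor\pi_i2^\ell\rfloor\ge M_0$, so that $2^\ell\le4M_0/\pi_i$. Take $\lambda_*=\omega_{\ell+2}=\omega_\ell^4$. The bound on the effective dimension follows from (5.9).

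Both $\pi_i$ and $\lambda$ are at least $\omega_\ell$, so $\lambda_*\le\omega_\ell\pi_i\lambda$. Therefore $L_{k_*,\nu}/\lambda_*\succeq L_{(k^{(i)})^{[M]},\nu}/\lambda$. Proposition 5.5 now gives

$$I+L_{k^{(i)},\nu}/\lambda\preceq3201\,(I+L_{k_*,\nu}/\lambda_*).$$

Invert this inequality and apply (2.1). ∎

*Proof of Theorem 3.4.* Apply Theorem 3.3 to a family of Matérn kernels. Give positive weights of total at most $1/2$ to the orders in $\Sigma$. For integers $p,q\ge1$, give weight $c\,2^{-q}q^{-2}(1+s')^{-2}$ to the order $s'=p2^{-q}$. These weights are summable. Moreover, $k_{s'}$ satisfies **Cov($A$)** with $A$ locally bounded in $s'>0$.

For $s\in\Sigma$, take $\lambda=1/n$ in Theorem 3.3. Lemma 5.1, (5.4) and (5.5) bound the risk by $C\,Q_n\log n$.

For general $s$ it suffices to treat large $n$, since the price is always $O(n)$. Choose $q$ with $\log n\le2^q<2\log n$, and let $s'$ be the largest multiple of $2^{-q}$ strictly below $s$. Then $\lceil s'\rceil=\lceil s\rceil$, $\operatorname{dist}(s',\mathbb Z)\ge2^{-q}$ and $\mathcal F_s\subset\mathcal F_{s'}$.

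Since $s-s'\le1/\log n$, we have $\rho^{2s'}\le C\rho^{2s}+1/n$ for $0\le\rho\le1$. Hence $Q_n(\nu,s')\le CQ_n(\nu,s)$. Repeat the preceding argument with $k_{s'}$. The inverse weight contributes $C\log n\,(\log\log n)^2$, and (5.5) contributes $C\log n$. The risk is thus at most $C(\log n)^3(\log\log n)^2Q_n(\nu,s)$. Conclude by Theorem 3.1. ∎

### 5.4. Proof of the lower bound

Fix $n$ and write $t=t_n$. All constants in this section are independent of $k$. Throughout, $I$ is a subcube of side $h\le1/4$.

We first turn a risk bound into a deterministic statement about the kernel. Using it at both smoothness levels forces a large gap in the sequence $w_j(I)$. The kernel is then nearly of finite rank on $I$, and a pigeonhole argument bounds that rank from below.

**Lemma 5.6.** *There is $C_1\ge1$ with the following property. Let $s\in\{s_1,s_2\}$. Let $E\subset I$ be finite, with weights $p_x\ge C_1|E|$ of total at most $n/2$. Suppose that some finite nonempty $Z$ satisfies*

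$$|Z|+\sum_{x\in E}p_x\operatorname{dist}(x,Z)^{2s}\le q,$$

*and let $S\subset E$ have $|S|\ge C_1tq$. Let $f\in\mathcal F_s$ be bounded by $1/2$ and vanish outside the $h$-neighbourhood of $I$. Then some $u\in\mathcal H$ satisfies*

$$\sum_{x\in E}p_x(u-f)^2(x)\le C_1tq,\qquad
\|u\|_{\mathcal H}\,\Lambda(S)\min_{x\in S}\sqrt{p_x}\le C_1\Big(|E|+\sum_{x\in E}p_xf(x)^2\Big).$$

*Proof.* Give each $x\in E$ mass $p_x/n$. Put the remaining mass at a point at distance at least $3/8$ from $I$, where $f$ vanishes. By Theorem 3.1, this design has minimax risk at most $Cq/n$. Some rule $\hat\lambda$ therefore has risk at most $T/n$, where $T=Ctq\ge1$.

Let $\hat\nu$ be the empirical design, $\hat L=L_{k,\hat\nu}$, and $\bar y(x)$ the mean response at the atom $x$. Let $\Pi$ project onto the first $|S|$ eigenvectors of $\hat L$. Put $u=f_{\mathbf z}^{\hat\lambda}$ and $\Upsilon=|E|+\sum_xp_xf(x)^2$. For $C_1$ large, the following events hold together with positive probability:

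- $\nu/2\le\hat\nu\le2\nu$, by Chebyshev's inequality and a union bound.
- $n\|\operatorname{cl}u-f\|_\nu^2\le10T$ and $n\|\bar y\|_{\hat\nu}^2\le C\Upsilon$, by Markov's inequality.
- $n\|\Pi(\bar y-f)\|_{\hat\nu}^2\ge\sigma^2|S|/2$. Indeed, given inputs satisfying the first event, the left side is $\sigma^2$ times a $\chi^2_{|S|}$ variable.

Fix such an outcome. Every atom has mass greater than $40T/n$, so $|\operatorname{cl}u-f|<1/2$ there. Thus no clipping occurs at the atoms, and the first conclusion follows.

The triangle inequality and $|S|\ge C_1tq$ give $\sqrt n\,\|\Pi(\bar y-u)\|_{\hat\nu}\ge1$. The $|S|$-th eigenvalue $\hat\mu$ of $\hat L$ is at least $\frac12\Lambda(S)^2\min_Sp_x$, because $\|a\|_1\ge\|a\|_2$. We may assume that this bound is positive.

On the atoms, $u=\hat Lg_{\hat\lambda}(\hat L)\bar y$. The third condition in (2.2) therefore gives $1\le C\hat\lambda\Upsilon/\hat\mu$. The first two conditions give

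$$\|u\|_{\mathcal H}^2\le\frac{\Gamma^2\|\bar y\|_{\hat\nu}^2}{\hat\lambda}\le\frac{C\Upsilon^2}{n\hat\mu}.$$

Here the bound on $\hat\mu$ is to be read with the normalization of $\hat L$, whose atoms have mass $\hat\nu(x)\ge p_x/(2n)$; that is, $n\hat\mu\ge\frac12\Lambda(S)^2\min_Sp_x$. This gives the second conclusion. ∎

We combine this lemma with a simple observation. Let a set $S_0$ be $r$-separated, with $r\le h$, and put $a=c_0r^s$. By (5.2), there is $f\in\mathcal F_s$ with $|f|\le a$ whose values on $S_0$ are $\pm a$, with the signs of a minimizer in $\Lambda(S_0)$. Pairing $u$ with the minimizing combination shows that

$$|u-f|\le a/2\ \text{ on }S_0\quad\Longrightarrow\quad\|u\|_{\mathcal H}\,\Lambda(S_0)\ge a/2. \tag{5.10}$$

**Lemma 5.7 (Spectral gap).** *Let $\beta=(1-s_1/s_2)/2$. There is $C_2$ such that, for integers $j\ge1$ and $J\ge C_2t^2j$, and for $h\le\min\{1/4,J^{-1/s_1}\}$,*

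$$w_J(I)\le h^{-C_2}n^{-\beta}w_j(I).$$

*Proof.* Put $K=\lceil C_1t(j+2)\rceil$. For $C_2$ large we have $J\ge2C_1tK$. All of $t,j,K,J$ are at most $h^{-s_1}$, and constants are bounded by powers of $1/h$.

We may assume $h^{-C_2}<n^\beta$, since otherwise monotonicity of $w_j$ proves the claim. For $C_2$ large, this ensures the conditions on the weights in both applications of Lemma 5.6 below.

On an edge of $I$, identified with $[0,h]$, define

$$S_0=\Big\{\frac h2+\frac{ih}{2j}:1\le i\le j\Big\},\qquad S_1=\Big\{\frac{i\rho}K:1\le i\le K\Big\},\qquad\rho=\frac h4\,n^{-1/(2s_2)} .$$

*Smoothness $s_2$.* Take $f$ as in (5.10) for $S_0$, with $a=c_0(h/2j)^{s_2}$. It vanishes on $S_1$. Give weight $8C_1K/a^2$ to each point of $S_0$ and weight $n/(4K)$ to each point of $S_1$. Taking for $Z$ the set $S_0$ together with one point of $S_1$, we may use $q=j+2$.

Apply Lemma 5.6 with $S=S_1$. Its first conclusion gives $|u-f|\le a/2$ on $S_0$. Its second gives $\|u\|_{\mathcal H}\Lambda(S_1)\le h^{-C}n^{-1/2}$. By (5.10),

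$$\Lambda(S_1)\le h^{-C}n^{-1/2}\Lambda(S_0)\le h^{-C}n^{-1/2}w_j(I). \tag{5.11}$$

*Smoothness $s_1$.* Let $S_2\subset I$ be any set of $J$ points. Take $f$ as in (5.10) for $S_1$, now with $a=c_0(\rho/K)^{s_1}$. Give weight $8C_1J/a^2$ to each point of $S_1$ and weight $2C_1J$ to each point of $S_2\setminus S_1$. The total weight is at most $h^{-C}n^{1-2\beta}$. Since $2C_1J^2h^{2s_1}\le2C_1\le K$, the choice $Z=S_1$ allows $q=2K$.

Apply Lemma 5.6 with $S=S_2$. We obtain $|u-f|\le a/2$ on $S_1$ and $\|u\|_{\mathcal H}\Lambda(S_2)\le CJ^2$. By (5.10),

$$\Lambda(S_2)\le h^{-C}n^{s_1/(2s_2)}\Lambda(S_1).$$

Combine this with (5.11) and take the supremum over $S_2$. ∎

*Proof of Theorem 3.2(b).* Take $j=1$, $J=\lceil C_2t^2\rceil$ and $h=1/\lceil4J^{1/s_1}\rceil$. Split $\mathcal X$ into $h^{-D}$ subcubes, and apply Lemmas 5.7 and 5.2(ii) to each. The sum of the resulting subspaces has dimension less than $N=Jh^{-D}$, and it approximates every $\Phi(x)$ within $N^Cn^{-\beta}$. By (5.1), $\mu_N\le N^{2C}n^{-2\beta}$ under every design. Since $N\le Ct^C$, a lower bound of order $N^{-\gamma}$ on $\mu_N$ gives the claim. ∎

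*Proof of Theorem 3.2(a).* Suppose $t<(\log n)^{1/10}$ with $n$ large. All $o(1)$ terms below are uniform in the kernel. Put $s=s_1$ and

$$j=\lceil7C_1t\rceil,\qquad J=\lceil C_2t^2j\rceil=O\big((\log n)^{3/10}\big),\qquad h=(\log n)^{-2/s},\qquad I=[0,h]^D .$$

Lemmas 5.7 and 5.2(ii) give a subspace $V$ with

$$\dim V<J,\qquad\sup_{x\in I}\operatorname{dist}(\Phi(x),V)\le n^{-\beta+o(1)}w_j(I). \tag{5.12}$$

**Step 1: a tree of points.** Let $\eta=1/\log n$ and $b=\lceil(3\eta^{-J})^J\rceil$. Build a tree of intervals of depth $J$, whose root is an edge of $I$. The $b$ children of an interval divide its left half equally. For a node $U$, let $h_U$ be its length and $x_U$ the midpoint of its right half. Every other point $x_{U'}$ is at distance at least $h_U/4$ from $x_U$. Moreover,

$$\log(1/h_U)=O(J^3\log\log n)=o(\log n).$$

Put $v_U=h_U^{-s}\Pi_V\Phi(x_U)$, where $\Pi_V$ projects onto $V$.

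**Step 2: a linear relation.** Along any branch $U_1,\dots,U_J$ below the root there is a nontrivial relation $\sum_l a_lv_{U_l}=0$, because $\dim V<J$. Choose $i$ maximizing $|a_i|\eta^{-i}$. Then

$$v_{U_i}=\sum_{l\ne i}a'_lv_{U_l},\qquad|a_l'|\le\eta^{l-i}. \tag{5.13}$$

Call a node *dependent* if it has such a representation along some branch through it. Every branch contains a dependent node. Hence some node has only dependent children, since otherwise we could descend to a leaf while avoiding them.

Fix a representation (5.13) for each of these $b$ children. Their coefficients on the common ancestors are bounded by $\eta^{1-J}$. By the choice of $b$, two children $B,B'$ have coefficients differing by at most $\eta$ on every common ancestor. Subtraction gives

$$v_B-v_{B'}=\sum_{U\in\mathcal U}a_Uv_U,\qquad|a_U|\le\eta,\qquad|\mathcal U|\le2J, \tag{5.14}$$

where $\mathcal U$ consists of the other nodes on the two branches.

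**Step 3: a design contradicting the relation.** Choose $S\subset I$ with $|S|=j$ and $\Lambda(S)\ge w_j(I)/2$. Assign the weights

- $h_B^{-2s}\log n$ to $x_B$ and to $x_{B'}$;
- $J^{-1}h_U^{-2s}$ to $x_U$, for $U\in\mathcal U$;
- $\log n$ to each remaining point of $S$.

There are $o(\log n)$ points, each weight is at least $\log n$, and the total weight is $n^{o(1)}$. Let $Z$ consist of $x_B$, $x_{B'}$ and the points of the two leaves. Then $\operatorname{dist}(x_U,Z)\le h_U$ for $U\in\mathcal U$. The quantity to be bounded by $q$ in Lemma 5.6 is thus at most $4+2+jh^{2s}\log n\le7$.

Let $f$ be the single bump (5.2) centred at $x_B$ with $r=h_B/2$. It vanishes at all other tree points, and $h_B^{-s}f(x_B)=c_02^{-s}$. Lemma 5.6 with $q=7$ gives $u$ with $\|u\|_{\mathcal H}w_j(I)\le n^{o(1)}$ and

$$h_B^{-s}\big(u(x_B)-u(x_{B'})\big)=c_02^{-s}+o(1),\qquad h_U^{-s}|u(x_U)|\le C\sqrt{tJ}\quad(U\in\mathcal U).$$

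By (5.12), $\langle u,v_U\rangle$ differs from $h_U^{-s}u(x_U)$ by at most $n^{-\beta+o(1)}$ at every node. Pairing (5.14) with $u$ therefore gives

$$c_02^{-s}\le CJ\eta\sqrt{tJ}+o(1)=O\big((\log n)^{-1/2}\big)+o(1),$$

which is false for large $n$. ∎
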